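# Volumetric barrier decomposition for two-stage stochastic linear semi-infinite programming: a correction and a short complexity proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Alzalg, Gafour and Alzaleq stated short- and long-step iteration bounds for two-stage stochastic linear semi-infinite programs, with leading terms that involve only the dimensions and the number of scenarios. We show that the self-concordance theorem behind these bounds is false, and that their algorithm can stop far from the optimum. We then give a short proof of the same bounds, with the same scaling and step parameters, after replacing their barrier by the log-volume of the polar body (the universal barrier). The proof also covers Vaidya's barrier, taken jointly in the variables of both stages and scaled by a multiple of the square root of the number of constraints. We assume a bounded feasible set with nonempty interior, a start near the central path, and exact solution of the subproblems. As in the original analysis, we count neither recentering after cuts nor the cost of evaluating the barrier, which is high for the universal barrier.

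**Keywords:** Semi-infinite programming, Stochastic linear programming, Volumetric barrier, Universal barrier, Decomposition

**AMS Classification:** 90C15, 90C34, 90C51, 90C60

## 1 Introduction

This paper concerns the two-stage stochastic linear semi-infinite program (SLSIP) with $K$ scenarios,

$$
\begin{aligned}
\min\quad & c^\top x+\sum_{k=1}^K d_k^\top y_k\\
\text{s.t.}\quad & a_i^\top x\ge b_i, && i\in\Gamma,\\
& w_{kj}^\top y_k+t_{kj}^\top x\ge h_{kj}, && j\in\Lambda,\ k=1,\dots,K.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^{m_1}$, $y_k\in\mathbb R^{m_2}$, the probabilities are absorbed in the $d_k$, and $\Gamma,\Lambda$ may be infinite.

Alzalg, Gafour and Alzaleq [1] proposed a decomposition method for (1). It builds on the cutting plane method of Luo, Roos and Terlaky [2], on Vaidya's volumetric barrier [3, 4], and on the work of Ariyawansa and Zhu [5]. Suppose that at most $n_1$ first-stage constraints and $n_2$ constraints per scenario are used. Their main results [1, Theorems 5.1 and 5.2] are the bounds

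$$
O\Big(\sqrt{\nu}\,\ln\frac{(1+K)(n_1+n_2)\mu^0}{\epsilon}\Big)
\quad\text{and}\quad
O\Big(\nu\,\ln\frac{(1+K)(n_1+n_2)\mu^0}{\epsilon}\Big)\tag{2}
$$

for the short- and long-step algorithms. Here $\mu^0$ is the initial barrier parameter, $\epsilon$ is the accuracy, $\nu=(1+K)(m_1+m_2)\varsigma$, and $\varsigma=225\sqrt{m_1}$ is the common value of their scaling factors $\varsigma_1,\varsigma_2$. Both bounds are derived from the claim that the barrier recourse functions form a self-concordant family [1, Theorem 4.4].

**We do not prove these results for the barrier of [1], because they fail for it.** Counting the reductions of the barrier parameter is mere arithmetic. The substance of (2) is that the iterates follow the central path to an $\epsilon$-minimizer. Appendix B shows that, for any scaling factors, a Newton step can leave the feasible region. It also shows that the Hessian formula of [1] can make the algorithm stall.

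We prove (2), under the assumptions of Section 2 and from a start near the central path, for two corrected barriers.

- For the universal barrier we keep $\varsigma=225\sqrt{m_1}$, so the bounds are exactly those claimed in [1]. This barrier applies to infinitely many constraints at once. It then needs no cuts, and every first-stage Newton step is counted.
- For Vaidya's barrier in the joint variable $(x,y_k)$ we take $\varsigma=225\sqrt{n_1+n_2}$. Self-concordance of this barrier requires a scaling of that order in general.

The closest correct work is that of Chen and Mehrotra [6]. They extended Zhao's logarithmic barrier decomposition [7] to general self-concordant barriers. That partial minimization preserves self-concordance is also textbook material [8, Proposition 13.11]. The universal barrier is due to Nesterov and Nemirovskii [9], and Güler [10] expressed it on cones through a Laplace transform. Bubeck and Eldan [11] read its derivatives on cones as cumulants and proved the sharp third moment bound by localization. Eitan [12] proved that bound by counting sign changes. Lee and Yue [13] obtained the optimal barrier parameter for convex bodies, using localization and long polynomial estimates.

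Bounds like (2) could be assembled from these works. Our contribution, besides the counterexamples, is a short argument that uses none of their theorems. One Taylor expansion gives all the derivatives of the recourse function. The theorem of Lee and Yue, for convex bodies, follows from a scaling identity and a classical moment inequality of the kind in [14], applied after a shift by one standard deviation. We have not seen this shortcut elsewhere. We quote only Prékopa's theorem and the basic facts on self-concordant functions listed in Section 2.

Section 2 sets up the barrier problem. Section 3 relates it to (1) and computes derivatives. Section 4 proves self-concordance, Section 5 states the algorithms and their complexity, and Section 6 concludes. Appendix A contains the complexity proofs and Appendix B the counterexamples.

Primes denote derivatives in the space variable, as in $f''[p,p]$, and $\partial_\mu$ denotes the derivative in $\mu$. We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and $\preceq$ for the semidefinite order.

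## 2 Problem formulation and assumptions

### 2.1 The SLSIP problem and its relaxations

Put $z=(x,y_1,\dots,y_K)$ and write the objective of (1) as $g^\top z$. As in [1], we assume that (1) is feasible and that its constraints confine $x$ to $[0,1]^{m_1}$ and each $y_k$ to $[0,1]^{m_2}$.

A *working system* is a family of linear inequalities valid for (1) that includes these box constraints. Each inequality involves either $x$ alone or $x$ and a single $y_k$. The system may be a finite discretization or may contain all the constraints of (1).

Let $C_0\subset\mathbb R^{m_1}$ be the set defined by the first-stage inequalities. Let $C_k\subset\mathbb R^{m_1+m_2}$ be the set defined by the inequalities of scenario $k$ and the box for $x$. The compact convex set

$$C=\{z: x\in C_0,\ (x,y_k)\in C_k,\ k=1,\dots,K\}$$

contains the feasible set of (1).

**Assumption 2.1.** The set $C$ has nonempty interior.

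For a finite system this is the strict feasibility assumed in [1, Assumption 2.2]. In that case $n_1\ge2m_1$ and $n_2\ge 2m_2$, and each $C_k$ is defined by at most $n_1+n_2$ inequalities.

### 2.2 The barrier problem

For a convex body $D\subset\mathbb R^m$ and $z\in\operatorname{int}D$, the *universal barrier* is

$$U_D(z)=\ln\operatorname{vol}\{\xi:\ \xi^\top(u-z)\le1\ \text{ for all }u\in D\}.$$

If $D$ is defined by $n$ inequalities $s_j(z)=a_j^\top z-b_j\ge0$, then *Vaidya's barrier* is

$$V_D(z)=\tfrac12\ln\det H(z),\qquad H(z)=\sum_{j=1}^n\frac{a_ja_j^\top}{s_j(z)^2}.$$

Throughout Sections 2–5 and Appendix A, one of the following choices is in force.

- **(U)** The working system is arbitrary, $B_k=U_{C_k}$, and $\varsigma=225\sqrt{m_1}$.
- **(V)** The working system is finite, $B_k=V_{C_k}$, and $\varsigma=225\sqrt{n_1+n_2}$.

In both cases $\nu=(1+K)(m_1+m_2)\varsigma\ge900$. For $\mu>0$ define

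$$F(z)=\varsigma B_0(x)+\varsigma\sum_{k=1}^KB_k(x,y_k),\qquad f_\mu(z)=\frac{g^\top z}{\mu}+F(z).$$

Let $\mathcal F^\circ$ be the projection of $\operatorname{int}C$ onto the $x$-space. For $x\in\mathcal F^\circ$ set

$$
\eta(\mu,x)=\min_{y_1,\dots,y_K}\mu f_\mu(z)
=c^\top x+\mu\varsigma B_0(x)+\sum_{k=1}^K\min_{y_k}\big\{d_k^\top y_k+\mu\varsigma B_k(x,y_k)\big\}.
$$

Thus $\eta$ is evaluated by solving $K$ independent subproblems. We denote the minimizing $z$ by $z(\mu,x)$. The Newton direction and the proximity measure are

$$\Delta x=-(\eta'')^{-1}\eta',\qquad \delta(\mu,x)=\max_{p\ne0}\frac{|\eta'[p]|}{\sqrt{\mu\,\eta''[p,p]}}=\sqrt{\eta''[\Delta x,\Delta x]/\mu}.$$

**Definition 2.1.** Let $f$ be smooth on a bounded open convex set $G$, with $f''\succ0$ and $f\to\infty$ at the boundary. Put $\|p\|=f''[p,p]^{1/2}$. We call $f$ *self-concordant* if $|f'''[p,p,p]|\le2\|p\|^3$ at all points and for all $p$. We call it a *$\vartheta$-barrier* if, in addition, $|f'[p]|\le\sqrt\vartheta\,\|p\|$.

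Let $f$ be self-concordant, with Newton direction $\Delta=-(f'')^{-1}f'$ and decrement $\lambda(z)=\max_{p\neq0}|f'[p]|/\|p\|=\|\Delta\|$. The following facts are standard [15, Section 4.1].

- **(N1)** $|f'''[p,p,q]|\le2\|p\|^2\|q\|$.
- **(N2)** If $\|p\|<1$, then $z+p\in G$.
- **(N3)** The damped step from $z$ to $z+\Delta/(1+\lambda)$ stays in $G$ and lowers $f$ by at least $\lambda-\ln(1+\lambda)$.
- **(N4)** If $\lambda<1$, then $f(z)-\min f\le-\lambda-\ln(1-\lambda)$ and $\lambda(z+\Delta)\le\lambda^2/(1-\lambda)^2$.

Prékopa's theorem [16] states that if $\phi(t,\xi)$ is log-concave, then $t\mapsto\int\phi(t,\xi)\,d\xi$ is log-concave.

## 3 Relationships and computations

This section uses only the fact that $F$ is a $\nu$-barrier on $\operatorname{int}C$. That fact is proved independently in Theorem 4.1. Local norms refer to $F''$.

### 3.1 Relationship of the barrier problem to the SLSIP problem

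**Lemma 3.1.** *If $f_\mu(z)\le\min f_\mu+1$, then $g^\top(z-u)\le2\nu\mu$ for all $u\in C$. In particular, $g^\top z$ exceeds the optimal value of (1) by at most $2\nu\mu$.*

*Proof.* By continuity we may take $u\in\operatorname{int}C$. The inequality $F'[p]^2\le\nu F''[p,p]$ says that the positive function $e^{-F/\nu}$ is concave. Its value at $w=(z+u)/2$ is therefore at least half its value at $z$, so $F(w)\le F(z)+\nu\ln2$. Hence

$$\frac{g^\top(z-u)}{2\mu}=f_\mu(z)-f_\mu(w)+F(w)-F(z)\le1+\nu\ln2\le\nu.\qquad\square$$

### 3.2 Computation of the derivatives of $\eta$

Call a direction in $z$-space *vertical* if its $x$-part is zero. The point $z(\mu,x)$ exists, is unique, and satisfies

$$g^\top e+\mu F'[e]=0\quad\text{for all vertical }e.\tag{3}$$

It depends smoothly on $(\mu,x)$ by the implicit function theorem.

Fix $(\mu,x)$ and $p\in\mathbb R^{m_1}$. Let $\hat p$ be the derivative of $z(\mu,x)$ along $p$, and let $q=\partial_\mu z(\mu,x)$. Then $\hat p$ has $x$-part $p$, and $q$ is vertical. Below, the derivatives of $F$ and $f_\mu$ are taken at $z=z(\mu,x)$.

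**Lemma 3.2.** *We have $\mu\|q\|\le\sqrt\nu$ and*

$$\eta'[p]=\mu f_\mu'[\hat p],\qquad \eta''[p,p]=\mu\|\hat p\|^2,\qquad \eta'''[p,p,p]=\mu F'''[\hat p,\hat p,\hat p],\tag{4}$$

$$\partial_\mu\eta'[p]=F'[\hat p],\qquad \partial_\mu\eta''[p,p]=\|\hat p\|^2+\mu F'''[\hat p,\hat p,q].\tag{5}$$

*Moreover, $\delta(\mu,x)$ equals the decrement of $f_\mu$ at $z(\mu,x)$.*

*Proof.* Differentiating (3) in $x$ and in $\mu$ gives, for vertical $e$,

$$F''[\hat p,e]=0,\qquad F'[e]+\mu F''[q,e]=0.\tag{6}$$

With $e=q$, the second equation yields $\mu\|q\|^2=-F'[q]\le\sqrt\nu\,\|q\|$.

The point $z+t\hat p+sq$ differs from $z(\mu+s,x+tp)$ by a vertical vector of size $O(s^2+t^2)$. A displacement from a minimizer changes the value only to second order, so

$$\eta(\mu+s,x+tp)=g^\top(z+t\hat p+sq)+(\mu+s)F(z+t\hat p+sq)+O\big((s^2+t^2)^2\big).$$

(This is the familiar "$2n+1$ rule" of perturbation theory.) Comparing the coefficients of $t$, $t^2$, $t^3$, $st$ and $st^2$, and using $F''[\hat p,q]=0$, gives (4) and (5).

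Finally, every direction has the form $\hat p+e$ with $e$ vertical. By (3) and (6), $f_\mu'[\hat p+e]=f_\mu'[\hat p]$ and $\|\hat p+e\|\ge\|\hat p\|$. The decrement of $f_\mu$ is thus $\max_{p\ne0}|f_\mu'[\hat p]|/\|\hat p\|$, which equals $\delta$ by (4). $\square$

By (4) and (6), $\eta''/\mu$ is the Schur complement of the $y$-block of $F''$, and it can be assembled scenario by scenario. Formula (23) of [1] uses the $x$-block instead, because the mixed derivative is set to zero there.

## 4 Self-concordance properties of the barrier recourse

### 4.1 Self-concordance of the barriers

**Lemma 4.1.** *For every convex body $D\subset\mathbb R^m$, the function $U_D$ is an $m$-barrier.*

*Proof.* Let $R(\xi)=\max_{u\in D}\xi^\top(u-z)$. This function is convex, homogeneous of degree one, and positive for $\xi\neq0$. Since $\int e^{-R}=m!\operatorname{vol}\{R\le1\}$, we have

$$U_D(z)=\ln\int_{\mathbb R^m}\exp\Big(\xi^\top z-\max_{u\in D}\xi^\top u\Big)\,d\xi-\ln m!.$$

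Give $\xi$ the probability density proportional to $e^{-R}$, and put $X=p^\top\xi$ with $p\ne0$. Differentiation under the integral shows that the first three derivatives of $U_D$ along $p$ are

$$\mathbb EX,\qquad \operatorname{Var}X>0,\qquad \kappa=\mathbb E(X-\mathbb EX)^3.$$

At a boundary point $z$, the function $R$ is nonincreasing in the direction of an outer normal, so the integral diverges. By Fatou's lemma, $U_D\to\infty$ at the boundary.

*First derivative.* If $\phi$ is continuous and homogeneous of degree $j\ge0$, then $\int\phi e^{-tR}=t^{-m-j}\int\phi e^{-R}$. Differentiating at $t=1$ gives $\mathbb E[\phi R]=(m+j)\mathbb E\phi$. The choices $\phi=1,R,X$ give

$$\mathbb ER=m,\qquad\operatorname{Var}R=m,\qquad\operatorname{Cov}(X,R)=\mathbb EX.$$

By Cauchy–Schwarz, $(\mathbb EX)^2\le m\operatorname{Var}X$.

*Third derivative.* Scale $p$ so that $\operatorname{Var}X=1$, and put $Y=X-\mathbb EX+1$. Then $\mathbb EY=1$, $\mathbb EY^2=2$ and $\mathbb EY^3=\kappa+4$. The function $(Y-t)_+^3e^{-R}$ is log-concave in $(t,\xi)$. By Prékopa's theorem, the $C^2$ function $J(t)=\mathbb E(Y-t)_+^3$ is log-concave. Hence $J(0)J''(0)\le J'(0)^2$, that is,

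$$6\,\mathbb EY_+^3\;\mathbb EY_+\le9\,(\mathbb EY_+^2)^2\le36.$$

Since $\mathbb EY_+\ge1$, we get $\kappa+4\le\mathbb EY_+^3\le6$. So $\kappa\le2$, and replacing $p$ by $-p$ gives $|\kappa|\le2$. $\square$

The next lemma is needed only for (V) and Appendix B. It is due to Nesterov and Nemirovskii [9], and the constants are those of Anstreicher [4].

**Lemma 4.2.** *Let $D\subset\mathbb R^m$ be a convex body defined by $n$ inequalities. If $\varsigma\ge225\sqrt n$, then $\varsigma V_D$ is a $\varsigma m$-barrier.*

*Proof.* Fix $z$ and $p\neq0$, and put

$$u_j=-\frac{a_j^\top p}{s_j},\qquad r_j=\frac{H^{-1/2}a_j}{s_j},\qquad\sigma_j=|r_j|^2,\qquad M_i=\sum_ju_j^i\,r_jr_j^\top.$$

Then $M_0=I$ and $\sum_j\sigma_j=m$. Also

$$V_D(z+tp)-V_D(z)=\tfrac12\operatorname{tr}\ln\big(I+2tM_1+3t^2M_2+4t^3M_3+\cdots\big).$$

Expanding the logarithm, the first three derivatives along $p$ are

$$V'=\operatorname{tr}M_1,\qquad V''=\operatorname{tr}(3M_2-2M_1^2),\qquad V'''=12\operatorname{tr}M_3-\operatorname{tr}\big(M_1(18M_2-8M_1^2)\big).$$

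We have $M_2-M_1^2=\sum_j(u_jI-M_1)r_jr_j^\top(u_jI-M_1)\succeq0$, and the operator norm of $M_1$ is at most $|u|_\infty$. With $Q=\operatorname{tr}M_2=\sum_j\sigma_ju_j^2$, it follows that

$$Q\le V''\le3Q,\qquad (V')^2\le mQ,\qquad|V'''|\le30\,|u|_\infty Q.\tag{7}$$

Since $u_j=-r_j^\top H^{1/2}p$ and $|H^{1/2}p|=|u|$, we have $u_j^2\le\sigma_j|u|^2$. Therefore

$$Q\ge\frac{\sum_ju_j^4}{|u|^2}\ge\Big(\frac1n\sum_ju_j^4\Big)^{1/2}\ge\frac{|u|_\infty^2}{\sqrt n}>0.$$

Thus $|V'''|\le30n^{1/4}(V'')^{3/2}$, and multiplication by $\varsigma$ gives both barrier inequalities. Finally, the eigenvalues of $H$ are bounded away from zero and $\operatorname{tr}H\to\infty$ at the boundary, so $V_D\to\infty$ there. $\square$

**Theorem 4.1.** *Under Assumption 2.1 and either (U) or (V), $F$ is a $\nu$-barrier on $\operatorname{int}C$.*

*Proof.* By Lemma 4.1 or 4.2, each $\varsigma B_k$ is a barrier with parameter $\varsigma\dim C_k\le\varsigma(m_1+m_2)=\nu/(1+K)$. Let $\ell_k$ be the local norm, for $\varsigma B_k$, of the relevant part of a direction $p$. Then $\|p\|^2=\sum_k\ell_k^2$, which is positive for $p\neq0$, and

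$$|F'''[p,p,p]|\le2\sum_{k=0}^K\ell_k^3\le2\|p\|^3,\qquad|F'[p]|\le\sqrt{\frac{\nu}{1+K}}\sum_{k=0}^K\ell_k\le\sqrt\nu\,\|p\|.$$

Each $B_k$ is bounded below, and the boundary of $C$ is reached only at the boundary of some $C_k$. So $F\to\infty$ there. $\square$

### 4.2 Parameters of the self-concordant family

**Theorem 4.2.** *Under the same hypotheses, $\eta(\mu,\cdot)/\mu$ is self-concordant on $\mathcal F^\circ$ for every $\mu>0$, and*

$$|\partial_\mu\eta'[p]|\le\sqrt{\frac\nu\mu\,\eta''[p,p]},\qquad|\partial_\mu\eta''[p,p]|\le\frac{1+2\sqrt\nu}{\mu}\,\eta''[p,p].\tag{8}$$

*Proof.* As $x$ approaches the boundary of $\mathcal F^\circ$, the point $z(\mu,x)$ approaches the boundary of $C$, so $\eta\to\infty$. Self-concordance now follows from (4). By (5), (N1) and $\mu\|q\|\le\sqrt\nu$, the left-hand sides of (8) are at most $\sqrt\nu\,\|\hat p\|$ and $(1+2\sqrt\nu)\|\hat p\|^2$. Substitute $\|\hat p\|^2=\eta''[p,p]/\mu$. $\square$

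In the terminology of [1, Definition 4.2], $\eta$ is a strongly self-concordant family with

$$\alpha_1=\mu,\qquad\alpha_2=\alpha_3=1,\qquad\alpha_4=\frac{\sqrt\nu}{\mu},\qquad\alpha_5=\frac{1+2\sqrt\nu}{2\mu}.$$

The first four expressions agree with [1, Theorem 4.4]. The value $\alpha_5=1/(2\mu)$ given there omits the last term of (5). Our larger value does not affect the iteration bounds.

## 5 Decomposition algorithms and complexity

We use the step parameters of [1]:

- short-step: $\gamma=1-0.1/\sqrt\nu$ and $\beta=(2-\sqrt3)/2$;
- long-step: any fixed $\gamma\in(0,1)$, and $\beta=1/6$.

**Algorithm 5.1.** The input consists of $\mu^0>\bar\mu>0$ and $x^0\in\mathcal F^\circ$. Set $(\mu,x):=(\mu^0,x^0)$. While $\mu>\bar\mu$, perform the following iteration.

1. Set $\mu:=\gamma\mu$.
2. In the short-step variant, set $x:=x+\Delta x$. In the long-step variant, repeat $x:=x+\Delta x/(1+\delta)$ while $\delta>\beta$.
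3. Optionally, enlarge the working system by finitely many valid inequalities that are strict at $z(\mu,x)$. Then repeat $x:=x+\Delta x/(1+\delta)$ while $\delta>\beta$.

The output is $z(\mu,x)$.

Each evaluation of $\Delta x$ and $\delta$ solves the $K$ subproblems exactly. Step 3 covers the shifted cuts of [1]. Its Newton steps are not counted below, and the proofs in [1] do not count them either. Under (V), the numbers $n_1,n_2$ must bound the constraint counts throughout the run.

**Theorem 5.1.** *Suppose that Assumption 2.1 and either (U) or (V) hold, and that $\delta(\mu^0,x^0)\le\beta$. Then the short-step algorithm keeps $x$ in $\mathcal F^\circ$ and ends every iteration with $\delta\le\beta$. It stops after at most*

$$\big\lceil10\sqrt\nu\,\ln(\mu^0/\bar\mu)\big\rceil$$

*iterations, each with one Newton step in Step 2. The objective value of its output exceeds the optimal value of (1) by at most $2\nu\bar\mu$.*

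*Proof.* See Appendix A.1. $\square$

**Theorem 5.2.** *Under the same hypotheses, the long-step algorithm keeps $x$ in $\mathcal F^\circ$ and ends every iteration with $\delta\le\beta$. It takes at most*

$$80\big(1+2\nu(\gamma^{-1}-1)\big)\left\lceil\frac{\ln(\mu^0/\bar\mu)}{\ln\gamma^{-1}}\right\rceil$$

*Newton steps in Step 2 altogether. Its output satisfies the same objective bound.*

*Proof.* See Appendix A.2. $\square$

To obtain (2), let $0<\epsilon\le\mu^0$ and take $\bar\mu=\epsilon/(2\nu)$. Put $L=(1+K)(n_1+n_2)\ge8$. Under either choice of barrier, $2\nu\le225L^{3/2}\le L^5$. Hence

$$\ln(\mu^0/\bar\mu)\le5\ln(L\mu^0/\epsilon),$$

and the two theorems give the two bounds in (2). Under (U), this holds with $n_i$ replaced by $2m_i$, however many constraints are used.

The output is an $\epsilon$-minimizer of (1) whenever it is feasible for (1). The same proviso appears in [1, Lemma 3.2]. Under (U) it can be removed by taking all the constraints as the working system, provided the feasible set of (1) has nonempty interior. Step 3 is then never used, so every first-stage Newton step is counted. No compactness or continuity assumption on $\Gamma$ and $\Lambda$ is needed.

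## 6 Conclusion

The barrier recourse function of [1] is not self-concordant in general, but the bounds stated there hold for the universal barrier. For Vaidya's barrier in the joint variables, they hold with a scaling that makes the leading terms grow like $(n_1+n_2)^{1/4}$ and $(n_1+n_2)^{1/2}$, respectively.

These are iteration counts. Each step under (U) requires the moments of log-concave densities in dimension up to $m_1+m_2$, and we make no claim about its arithmetic cost.

## Appendix A. Complexity proofs

Both values of $\beta$ are at most $1/6$. By Lemma 3.2, (N4) and Lemma 3.1, the inequality $\delta(\mu,x)\le\beta$ implies that $z=z(\mu,x)$ satisfies

$$f_\mu(z)\le\min f_\mu+1,\qquad g^\top(z-u)\le2\nu\mu\quad(u\in C).\tag{9}$$

This gives the objective bound in both theorems.

By Theorem 4.2, the facts (N2)–(N4) apply to $\eta(\mu,\cdot)/\mu$, whose decrement is $\delta$. In particular, Step 3 terminates with $\delta\le\beta$, by (N3). Step 1 is performed $\lceil\ln(\mu^0/\bar\mu)/\ln\gamma^{-1}\rceil$ times. It remains to analyze Step 2, starting from $\delta(\mu,x)\le\beta$.

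### A.1 Complexity proof of the short-step algorithm

The following estimate is a direct form of [9, Theorem 3.1.1]. Fix $x$ and $p\ne0$, and put $r(\mu)=\eta'[p]/\sqrt{\mu\,\eta''[p,p]}$. By (8),

$$\mu\,|\partial_\mu r|\le\sqrt\nu+|r|\Big(\frac12+\frac{1+2\sqrt\nu}{2}\Big)\le(1+\sqrt\nu)(1+|r|).$$

So $\ln(1+|r|)$ is Lipschitz in $\ln\mu$ with constant $1+\sqrt\nu$. Maximizing over $p$ gives

$$1+\delta(\gamma\mu,x)\le\gamma^{-(1+\sqrt\nu)}\big(1+\delta(\mu,x)\big).$$

Since $\sqrt\nu\ge30$,

$$(1+\sqrt\nu)\ln\gamma^{-1}\le\frac{0.1(1+\sqrt\nu)}{\sqrt\nu-0.1}<0.104.$$

Hence $\delta(\gamma\mu,x)\le e^{0.104}(1+\beta)-1<0.26$. By (N2) and (N4), the full Newton step stays in $\mathcal F^\circ$ and leaves $\delta\le(0.26/0.74)^2<\beta$. Finally, $\ln\gamma^{-1}\ge0.1/\sqrt\nu$ gives the stated count. $\square$

### A.2 Complexity proof of the long-step algorithm

Let $z=z(\mu,x)$. By (9), for every $u\in\operatorname{int}C$,

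$$f_{\gamma\mu}(z)-f_{\gamma\mu}(u)=f_\mu(z)-f_\mu(u)+(\gamma^{-1}-1)\frac{g^\top(z-u)}{\mu}\le1+2\nu(\gamma^{-1}-1).$$

The function $\eta(\gamma\mu,\cdot)/(\gamma\mu)$ has the same minimum value as $f_{\gamma\mu}$, and its value at $x$ is at most $f_{\gamma\mu}(z)$. So Step 2 starts within $1+2\nu(\gamma^{-1}-1)$ of that minimum. By (N3), each damped step stays in $\mathcal F^\circ$ and lowers the function by at least $\frac16-\ln\frac76>\frac1{80}$. The stated count follows. $\square$

## Appendix B. Why the barrier of [1] must be changed

In this appendix, $\eta$ denotes the function of [1]. Its first-stage barrier is Vaidya's barrier $v_1(x)$. Its second-stage barrier $v_2(x,y)$ is Vaidya's barrier in $y$ alone, with $x$ as a parameter. These are scaled by $\varsigma_1$ and $\varsigma_2$.

**Proposition B.1.** *Fix $\varsigma_1,\varsigma_2,\beta,\mu^0>0$ and $\gamma\in(0,1)$. There are an instance satisfying the assumptions of [1], with $K=1$, $m_1=m_2=2$ and $n_1=n_2=4$, and a point $x^0$ with $\delta(\mu^0,x^0)\le\beta$, such that the following holds. At $\mu=\gamma\mu^0$, both the full and the damped Newton step from $x^0$ make the second stage infeasible. In particular, $\eta(\mu,\cdot)/\mu$ is not self-concordant.*

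*Proof.* Let $w_1,w_2,w_3\in\mathbb R^2$ be unit vectors with sum zero. Subscripts on $x,y,u$ now denote coordinates. For small $\tau>0$ and $a\in(\frac14,\frac34)$, minimize $x_1+y_1$ subject to

$$x\in[\tfrac14,\tfrac34]^2,\qquad w_j^\top(y-x)\ge-\tau\quad(j=1,2,3),\qquad y_1+x_1\ge2a.$$

The normalization, rank, boundedness and interior assumptions of [1] hold, and the optimal value is $2a$. The second-stage constraints force $|y-x|\le2\tau$, so they are infeasible when $x_1<a-\tau$.

Substituting $y=x+\tau u$ gives $v_2=W(\tau,x,u)-2\ln\tau$, where

$$W=\tfrac12\ln\det\Big(\sum_{j=1}^3\frac{w_jw_j^\top}{(1+w_j^\top u)^2}+\frac{\tau^2e_1e_1^\top}{(2x_1-2a+\tau u_1)^2}\Big).$$

For $x_1>a$, the function $W$ is smooth across $\tau=0$. At $\tau=0$ it is Vaidya's barrier of a fixed triangle and does not depend on $x$. By (7), it is convex in $u$ with positive definite Hessian.

The implicit function theorem now shows that $\min_u(\tau u_1+\mu\varsigma_2W)$ extends smoothly in $(\tau,x)$ to $\tau=0$, where it is constant in $x$. Thus, as $\tau\to0$, the gradient and Hessian of $\eta$ converge locally uniformly on $\{x_1>a\}$ to those of

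$$\eta_0(\mu,x)=2x_1+\mu\varsigma_1v_1(x).$$

This limit does not involve $a$.

Let $x^0$ minimize $\eta_0(\mu^0,\cdot)$. At $\mu=\gamma\mu^0$, the gradient of $\eta_0$ at $x^0$ is $2(1-\gamma)e_1$. Both Newton steps for $\eta_0$ therefore strictly decrease $x_1$. Choose $a\in(\frac14,x_1^0)$ so close to $x_1^0$ that both steps end in $\{x_1<a\}$.

For small $\tau$, we then have $\delta(\mu^0,x^0)\le\beta$, and both Newton steps for $\eta$ end in $\{x_1<a-\tau\}$. The last assertion follows from (N3). $\square$

Using formula (23) of [1] in place of the true Hessian does not help. In this example, the matrix in that formula is positive definite with both eigenvalues of order $\tau^{-2}$, while the gradient stays bounded near $x^0$. Each step then has length $O(\tau^2)$, and no constraint is violated. The number of iterations does not depend on $\tau$. The algorithm of [1] therefore stops at $x^0+o(1)$, with objective error $2(x_1^0-a)+o(1)$. For $\epsilon<2(x_1^0-a)$ and small $\tau$, this point is not an $\epsilon$-minimizer.

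The second example shows that the scaling of Vaidya's barrier cannot depend on the dimension alone, contrary to [1, Theorem 4.1].

**Proposition B.2.** *Describe $D=[0,1]$ by the inequality $z\ge0$ and $N\ge16$ copies of $z\le1$. If $\varsigma V_D$ is self-concordant, then $\varsigma\ge\sqrt N/15$.*

*Proof.* Take $z=N^{-1/4}\le\frac12$. In the notation of Lemma 4.2, the inequality $z\ge0$ has weight $\sigma\le1/(Nz^2)$, and the other weights sum to at most $1$. By (7),

$$V_D''(z)\le3\Big(\frac1{Nz^4}+\frac1{(1-z)^2}\Big)\le15.$$

Since $0\notin\operatorname{int}D$, (N2) requires $\varsigma V_D''(z)z^2\ge1$. Hence $\varsigma\ge1/(15z^2)=\sqrt N/15$. $\square$

## References

[1] B. Alzalg, A. Gafour, L. Alzaleq, *Volumetric barrier decomposition algorithms for two-stage stochastic linear semi-infinite programming*, Optimization Online, version of December 6, 2018. All our statements about [1] refer to this version.

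[2] Z.-Q. Luo, C. Roos, T. Terlaky, *Complexity analysis of logarithmic barrier decomposition methods for semi-infinite linear programming*, Appl. Numer. Math. 29 (1999) 379–394.

[3] P.M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Program. 73 (1996) 291–341.

[4] K.M. Anstreicher, *Volumetric path following algorithms for linear programming*, Math. Program. 76 (1997) 245–263.

[5] K.A. Ariyawansa, Y. Zhu, *A class of polynomial volumetric barrier decomposition algorithms for stochastic semidefinite programming*, Math. Comp. 80 (2011) 1639–1661.

[6] M. Chen, S. Mehrotra, *Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem*, Technical Report 2007-04, Northwestern University, 2007.

[7] G. Zhao, *A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs*, Math. Program. 90 (2001) 507–536.

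[8] S. Chewi, *Lectures on optimization*, arXiv:2605.07006, 2026.

[9] Yu.E. Nesterov, A.S. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[10] O. Güler, *Barrier functions in interior point methods*, Math. Oper. Res. 21 (1996) 860–885.

[11] S. Bubeck, R. Eldan, *The entropic barrier: exponential families, log-concave geometry, and self-concordance*, Math. Oper. Res. 44 (2019) 264–276.

[12] Y. Eitan, *The centered convex body whose marginals have the heaviest tails*, arXiv:2110.14382, 2021.

[13] Y.T. Lee, M.-C. Yue, *Universal barrier is $n$-self-concordant*, Math. Oper. Res. 46 (2021) 1129–1148.

[14] S. Karlin, F. Proschan, R.E. Barlow, *Moment inequalities of Pólya frequency functions*, Pacific J. Math. 11 (1961) 1023–1033.

[15] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

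[16] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973) 335–343.
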